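# EXCITATION-PRESERVING REGRESSOR EXTENSION. THE EXACT NUMBER OF REAL-POLE FILTERS FOR SINGLE-INPUT PLANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regressor extension and mixing stacks a regressor with its images under $N$ first-order filters and forms a determinant. We ask how many filters are needed for this determinant to inherit finite excitation for every input and every initial state of the plant. For a disturbance-free controllable single-input plant of order $n$, and filters with distinct real poles and zero initial states, the answer depends neither on the plant coefficients nor on the poles. For the state feedback regressor of Glushchenko, Lastochkin and Petrov it is $2n$ if $n$ is even or $n=1$, and $2n-1$ if $n\ge3$ is odd. Their bank of $n+2$ filters therefore suffices exactly when $n\le3$. For their output feedback regressor, with a coprime plant and real-pole state filters, the number is $\max\{3n-1,\,5n-4\}$. In contrast, persistent excitation of a bounded, uniformly continuous single-input regressor survives every square extension of this type. With two or more inputs, no finite bank preserves either kind of excitation.

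*Keywords:* adaptive control, regressor extension, finite excitation, persistent excitation, Wronskian, rational interpolation.

## 1. Introduction

Many adaptive laws are derived from a linear regression

$$\bar z(t)=\bar\theta^T\bar\varphi(t),\tag{1.1}$$

where $\bar z$ and $\bar\varphi\in R^q$ are measured and $\bar\theta$ is constant. Dynamic regressor extension and mixing (DREM) [2] converts (1.1) into a regression with a scalar regressor. In the version that goes back to Lion [3], one introduces $N$ filters

$$\dot{\bar\varphi}_{f_i}=-\beta_i\bar\varphi_{f_i}+\alpha_i\bar\varphi,\quad \bar\varphi_{f_i}(0)=0,\quad \alpha_i,\beta_i>0,\quad \beta_i\ne\beta_j\ \ (i\ne j),\tag{1.2}$$

and forms

$$\bar\varphi_f=\begin{bmatrix}\bar\varphi&\bar\varphi_{f_1}&\dots&\bar\varphi_{f_N}\end{bmatrix}^T\in R^{(N+1)\times q},\qquad \varphi=\det\{\bar\varphi_f^T\bar\varphi_f\}.\tag{1.3}$$

The same filtering of $\bar z$ makes the product $\varphi\bar\theta$ measurable. This is useful only if the excitation of $\bar\varphi$ passes to $\varphi$.

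For Kreisselmeier's extension, which filters $\bar\varphi\bar\varphi^T$, both finite excitation (FE) and persistent excitation (PE) always pass to the determinant [4]. Less is known about time-invariant banks. For single-input plants with periodic excitation, PE is preserved by almost all operators [5]. Yi and Ortega [6] show that, for a given regressor, almost every choice of $q+1$ complex poles preserves FE. They obtain PE under an additional rank condition on the derivatives of the regressor. The related observer of Afri et al. [7] uses $4n-1$ sufficiently fast real poles and an input whose Hankel matrix of derivatives is invertible.

These results leave two difficulties: (a) the exceptional set of poles depends on the regressor, whereas a designer fixes the poles before the signals are known, and (b) closed-loop signals need not be periodic or smooth. Both matter for the adaptive controller of Glushchenko, Lastochkin and Petrov [1]. It uses (1.2), (1.3) with $N=q$, and its parameters do not move until $\varphi$ becomes nonzero. Remark 2 of [1] asserts that this bank preserves FE.

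This paper determines when a fixed bank preserves the excitation of *all* regressors that a plant can produce. The results are as follows.

1) For single-input plants and real poles there is an exact threshold $N_*$. Every bank with $N\ge N_*$ preserves FE, and every smaller bank loses it for some input and initial state.
2) The assertion of [1] holds for all signals if and only if the plant order is at most three.
3) For bounded, uniformly continuous single-input regressors, a square extension preserves PE for every choice of the poles in (1.2). Neither periodicity nor a rank condition on derivatives is required.
4) No finite bank is sufficient for a plant with several inputs.

Section 2 states the general theorems and applies them to state and output feedback. Section 3 gives examples. All proofs are collected in the Appendix. Throughout, $p=d/dt$, plant inputs and references are locally bounded, and there are no disturbances.

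**Definition 1.** *A signal $\omega$ is finitely exciting ($\omega\in\mathrm{FE}$) over $[0;T]$ with level $\alpha>0$ if*

$$\int_0^T\omega(\tau)\omega^T(\tau)\,d\tau\ge\alpha I.\tag{1.4}$$

*It is persistently exciting ($\omega\in\mathrm{PE}$) with window $T$ if this inequality holds, with one $\alpha$, over all intervals $[t;t+T]$, $t\ge0$.*

Thus FE over $[0;T]$ means that the components are linearly independent there.

## 2. Main result

Consider regressors of the form

$$\bar\varphi=S\,\mathrm{col}\big(w,\dot w,\dots,w^{(\nu)},\eta_1,\dots,\eta_\mu\big),\qquad q=\nu+1+\mu.\tag{2.1}$$

Here $\nu\ge1$, $\mu\ge0$, $S$ is a constant invertible matrix, and $w\in C^\nu[0;\infty)$ is an arbitrary scalar function. The functions $\eta_j$ are a fixed basis of solutions of $\psi(p)\eta=0$, where $\psi$ is monic of degree $\mu$ with real negative roots. In the applications, $w$ represents the single input and the $\eta_j$ account for the unknown initial state.

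Put $\epsilon=0$ for even $\nu$ and $\epsilon=1$ for odd $\nu$, and define

$$N_*=\max\{\nu+\mu,\ 2\nu+\mu-1-\epsilon\}.\tag{2.2}$$

**Theorem 1.** *Fix $\nu$, $\psi$ and any bank (1.2).*

1) *If $N\ge N_*$, then for every regressor (2.1) and every $T>0$,*
$$\bar\varphi\in\mathrm{FE}\text{ over }[0;T]\iff\varphi\in\mathrm{FE}\text{ over }[0;T].$$

2) *If $N\ge N_*$, then for all $T,\alpha,L>0$ there is $\alpha_\varphi>0$ with the following property. If a regressor (2.1) has level $\alpha$ over $[0;T]$, and $\|S\|$, $\|S^{-1}\|$, $\|\bar\varphi(0)\|$ and its Lipschitz constant on $[0;T]$ are at most $L$, then $\varphi$ has level $\alpha_\varphi$ over $[0;T]$.*

3) *If $N<N_*$, then for every $t_0>0$ there is $w\in C^\nu$, analytic on $[0;t_0]$ and on $[t_0;\infty)$, such that $\bar\varphi\in\mathrm{FE}$ over $[0;T]$ for all $T>t_0$, but $\varphi\equiv0$ on $[0;\infty)$. The same $w$ works for every $S$.*

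The proof is given in the Appendix. Its mechanism is the following. If $\varphi\equiv0$ although $\bar\varphi\in\mathrm{FE}$, the regressor must pass from one linear relation to another, and at the instant of passage $\bar\varphi_f$ has two independent null vectors. Eliminating $w$ between them leaves a function $e^{-st}P(s)-Q(s)$, with polynomials $P$ and $Q$, that has $N+\mu$ real zeros. Rolle's theorem allows at most $2q-4$. For odd $\nu$ one filter is saved, because a real polynomial of odd degree has a real root.

**Remark 1.** *The signals of clause 3 are exceptional, and for analytic $w$ already $q-1$ filters preserve FE (by Lemma 1 below). However, the $w$ of clause 3 can be approximated in $C^\nu[0;T]$ by polynomials with uniformly bounded derivatives of order $\nu+1$. Along this sequence the level of $\bar\varphi$ stays away from zero and the level of $\varphi$ tends to zero. So $N_*$ is the threshold for clause 2 even within analytic signals.*

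Persistent excitation requires fewer filters. Decaying components cannot be persistently exciting, so they now enter only as a perturbation.

**Theorem 2.** *Let $\bar\varphi=S\,\mathrm{col}(w,\dots,w^{(q-1)})+\delta(t)$, where $S$ is invertible, $w\in C^{q-1}$ and $\delta(t)\to0$. Let $\bar\varphi$ be bounded, uniformly continuous and PE with window $T$. Then, for every bank (1.2) with $N\ge q-1$, every $q\times q$ minor $D$ of $\bar\varphi_f$ satisfies*

$$\liminf_{t\to\infty}\int_t^{t+T}D^2(\tau)\,d\tau>0.\tag{2.3}$$

*In particular, $D\in\mathrm{PE}$ and $\varphi\in\mathrm{PE}$.*

Lion's original square extension, with $q$ filtered rows, is included. For single-input regressors and the filters (1.2), Theorem 2 removes the exceptional sets of [5, 6], the periodicity assumed in [5], and the rank condition and additional filter of [6].

### 2.1. State feedback control case

Consider the plant and controller

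$$\dot x=Ax+Bu,\quad x(0)=x_0\in R^n,\qquad u=\hat k_xx+\hat k_rr=\hat\theta^T\omega,\tag{2.1.1}$$

where $(A,B)$ is controllable, $u$ is scalar, $\omega=\mathrm{col}(x,r)$ and $\hat k_r(0)\ne0$. The regressor of [1] is

$$\Phi=\mathrm{col}(x,u),\quad \dot{\bar\Phi}=-l\bar\Phi+\Phi,\quad\bar\Phi(0)=0,\quad \bar\varphi=\mathrm{col}(\bar\Phi,e^{-lt}),\quad l>0.\tag{2.1.2}$$

As in [1], we assume that the matching conditions hold. The tracking error then obeys $\dot e_{ref}=A_{ref}e_{ref}+B\tilde\theta^T\omega$, where $A_{ref}$ is Hurwitz and $\tilde\theta=\hat\theta-\theta$. Written in terms of $\tilde\theta$, the adaptive law of [1] is

$$\Omega(t)=\|B\|^4\int_0^te^{-\sigma\tau}\varphi^4(\tau)\,d\tau,\qquad
\dot{\tilde\theta}=\begin{cases}0,&\Omega=0,\\-(\gamma_0\|\omega\|^2+\gamma_1)\tilde\theta,&\Omega>0.\end{cases}\tag{2.1.3}$$

We take $\sigma,\gamma_0,\gamma_1>0$.

The controller canonical form gives a scalar function $\zeta$ and an invertible matrix $S_0$ such that

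$$\Phi=S_0\,\mathrm{col}(\zeta,\dots,\zeta^{(n)}),\qquad u=\det(pI-A)\zeta.\tag{2.1.4}$$

Let $w$ be any solution of $(p+l)w=\zeta$. Then $\bar\Phi-S_0\,\mathrm{col}(w,\dots,w^{(n)})$ is a constant vector times $e^{-lt}$. Hence (2.1.2) has the form (2.1) with $\nu=n$ and $\psi=p+l$. Conversely, every $w$ with locally Lipschitz $w^{(n)}$ arises from some $x_0$ and $u$. Formula (2.2) becomes

$$N_*=\begin{cases}2n,&n\text{ even or }n=1,\\2n-1,&n\ge3\text{ odd}.\end{cases}\tag{2.1.5}$$

**Proposition 1.** *Consider the system (2.1.1)–(2.1.3) with any bank (1.2).*

1) *If $N\ge N_*$, then $\Omega(T)>0$ if and only if $\Phi\in\mathrm{FE}$ over $[0;T]$. This holds for every $x_0$ if $r$ satisfies on $(0;T)$ no equation $c(p)r=0$ with $c\ne0$, $\deg c\le n$. Whenever $\Omega(T)>0$, the errors $\tilde\theta$ and $e_{ref}$ tend to zero exponentially.*

2) *If $n\ge2$ and $N<N_*$, then for every $\hat\theta(0)$ there are an arbitrarily small $x_0$ and an arbitrarily small reference of finite duration for which the system has a solution with $\Phi\in\mathrm{FE}$, $\Omega\equiv0$ and $\hat\theta\equiv\hat\theta(0)$. If $A+B\hat k_x(0)$ has an eigenvalue with positive real part, they can be chosen so that $x$ is unbounded.*

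The choice $N=n+2$ of [1] satisfies $N\ge N_*$ exactly when $n\le3$. The stability theorem of [1] assumes excitation of the mixed regressor and is not contradicted. What fails for $n\ge4$ is the passage from $\Phi\in\mathrm{FE}$ to that assumption. It is restored by using (2.1.5) filters, or by Kreisselmeier's extension [4].

**Remark 2.** *The convergence statement in clause 1 is that of [1]. The law (2.1.3) is discontinuous at $\Omega=0$, so clause 2 asserts the existence of the frozen solution and not its uniqueness.*

The restriction to one input cannot be removed.

**Proposition 2.** *Let $(A,B)$ be controllable, where $B$ has full column rank and at least two columns. For every bank (1.2) there is a smooth periodic input such that the trajectory from $x_0=0$ is periodic, $\Phi$ and $\bar\Phi$ are PE, and $\varphi\equiv0$. This holds with or without the component $e^{-lt}$ in (2.1.2).*

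### 2.2. Output feedback control case

Consider a minimal realization, with arbitrary initial state, of

$$y=b_m\frac{Z(p)}{R(p)}u,\qquad \deg Z<\deg R=n,\quad b_m\ne0,\tag{2.2.1}$$

where $Z$ and $R$ are coprime. Let the characteristic polynomial $\psi$ of the state filters have degree $n$ and real negative roots. Up to a constant change of basis, the regressor (2.2.17) of [1] has the $q=3n$ components

$$\frac{p^j}{\psi(p)}u,\quad\frac{p^j}{\psi(p)}y\quad(0\le j<n),\qquad\eta_1,\dots,\eta_n.\tag{2.2.2}$$

Remark 4 of [1] offers the bank (1.2) as an alternative to Kreisselmeier's extension for this regressor.

**Proposition 3.** *For the regressor (2.2.2), a bank (1.2) ensures $\bar\varphi\in\mathrm{FE}\Rightarrow\varphi\in\mathrm{FE}$ for all inputs and initial states if and only if*

$$N\ge\max\{3n-1,\ 5n-4\}.\tag{2.2.3}$$

*If $u$ and $y$ are bounded and the vector of the first $2n$ components of (2.2.2) is PE, then Theorem 2 applies to that vector.*

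## 3. Examples

The examples are exact, and no simulation is used.

### 3.1. Size of the filter bank

The table compares the choice $N=q$ with the threshold.

| Plant order $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| State feedback, $q=n+2$ | 3 | 4 | 5 | 6 | 7 | 8 |
| State feedback, $N_*$ | 2 | 4 | 5 | 8 | 9 | 12 |
| Output feedback, $q=3n$ | 3 | 6 | 9 | 12 | 15 | 18 |
| Output feedback, $N_*$ | 2 | 6 | 11 | 16 | 21 | 26 |

The simulations in [1] use $n=2$, where loss of FE is impossible.

### 3.2. Complex filter poles

Theorem 1 does not extend to complex poles. Take the second-order plant of [1] with $l=1$ and the initial controller $u=r$:

$$\dot x_1=x_2,\qquad\dot x_2=4x_1+2x_2+2u,\qquad x_0=-\tfrac15\,\mathrm{col}(1,1).\tag{3.2.1}$$

Let $r=e^{-t}\cos t$ on $[0;2\pi]$ and $r=0$ afterwards. On $[0;2\pi]$,

$$x_1=-\tfrac15e^{-t}(\cos t+2\sin t),\qquad x_2=-\tfrac15e^{-t}(\cos t-3\sin t),$$

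and the only linear relation, up to a factor, is $3x_1+2x_2+u=0$. This relation fails immediately after $2\pi$, so $\Phi\in\mathrm{FE}$.

The component $\bar u$ of $\bar\Phi$ equals $e^{-t}\sin t$ on $[0;2\pi]$ and zero afterwards. Choose any number of filter poles from the set $\{-1+\mathrm ij:\ j\in\mathbb Z,\ |j|\ne1\}$. Since $\int_0^{2\pi}e^{-\mathrm ij\tau}\sin\tau\,d\tau=0$, the column of $\bar\varphi_f$ generated by $\bar u$ vanishes for $t\ge2\pi$. So $\bar\varphi_f$ is rank deficient at all times. Meanwhile $x$ diverges, because $x(2\pi)=e^{-2\pi}x_0$ is not in the stable eigenspace of the plant.

## 4. Conclusion

For single-input plants and real poles, preservation of finite excitation for all signals depends only on the number of filters, and (2.2) gives the least sufficient number. For state feedback it is about twice the plant order. Persistent excitation of bounded, uniformly continuous regressors needs only a square extension.

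The uniform level in Theorem 1 is obtained by compactness. An explicit estimate of it, which would be needed to treat measurement noise, remains open.

## Appendix

Put $d(s)=\prod_{i=1}^N(s+\beta_i)$, and let $f\in C^N$ solve $d(p)f=\bar\varphi$ with zero initial conditions. The rows of $\bar\varphi_f$ are obtained by applying $d(p)$ and $\alpha_id(p)/(p+\beta_i)$ to $f^T$. These polynomials form a basis of the polynomials of degree at most $N$. Hence, for a constant invertible $L_0$,

$$\bar\varphi_f=L_0\begin{bmatrix}f&\dot f&\dots&f^{(N)}\end{bmatrix}^T.\tag{A1}$$

For a regressor (2.1), put $k=q-2$. The entries of $S^Tz$ identify a vector $z\in R^q$ with a pair $(c,\eta)$, where $c$ is a real polynomial, $\deg c\le\nu$, and $\psi(p)\eta=0$. Write

$$g_z=z^T\bar\varphi=c(p)w+\eta,\qquad G_z^t(s)=\int_0^te^{-s\tau}g_z(\tau)\,d\tau.$$

Since $z^T\bar\varphi_{f_i}(t)=\alpha_ie^{-\beta_it}G_z^t(-\beta_i)$, we have

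$$K(t):=\ker\bar\varphi_f(t)=\{z:\ g_z(t)=0,\ \ G_z^t/d\text{ is entire}\}.\tag{A2}$$

If $z\ne0$ and $g_z$ vanishes on an open interval, then $c\neq0$ and $w$ is analytic there. In particular, $\bar\varphi\in\mathrm{FE}$ over $[0;T]$ whenever $w$ is not analytic on $(0;T)$.

Lemma 1 belongs to the classical theory of Wronskians [8]. The zero count in Lemma 2 is also classical [9], and interpolants of this kind are studied in [10]. We prove the forms needed here.

**Lemma 1.** *Let $f\in C^N$ be a vector function on an open interval. If $V(t)=\mathrm{span}\{f(t),\dots,f^{(N)}(t)\}$ has constant dimension $\rho\le N$, then $V(t)$ is constant.*

**Proof.** The case $\rho=0$ is trivial. Otherwise fix $t_*$ and put $\tau=t-t_*$. Gaussian elimination on Taylor polynomials gives $\rho$ linear combinations of the components of $f$ of the form $\tau^{m_j}+o(\tau^{m_j})$, with $m_1<\dots<m_\rho\le N$. By Taylor's formula for their derivatives, their Wronskian is

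$$\tau^{\sum m_j-\rho(\rho-1)/2}\Big(\prod_{i<j}(m_j-m_i)+o(1)\Big).$$

So $f,\dots,f^{(\rho-1)}$ is a basis of $V(t)$ for small $\tau\ne0$.

On each side of $t_*$ we therefore have $f^{(\rho)}=\sum_{i<\rho}a_i(t)f^{(i)}$ with continuous $a_i$. Every function $z^Tf$ solves this equation. By uniqueness, a vector orthogonal to $V$ at one point of that side is orthogonal to it at all its points. So $V$ is constant on each side. By continuity both constant spaces contain $V(t_*)$, and their dimensions are equal. Thus $V$ is locally constant. ∎

Call $e^{-st}P(s)-Q(s)$, $t>0$, *admissible* if $P$ and $Q$ are real polynomials with $\deg P\le k-1$ and $\deg Q\le k$. Zeros are counted with multiplicity.

**Lemma 2.**

a) *A nonzero admissible function has at most $2k$ real zeros. If $k\ge1$ and it has $2k$, then $\deg P=k-1$ and $\deg Q=k$.*

b) *Let $k\ge1$, and let $\Pi$ be monic of degree $2k$ with real roots. For each $t>0$, the admissible functions whose quotient by $\Pi$ is entire are the multiples of one function $e^{-st}P_t-Q_t=\Pi U_t$, with $Q_t$ monic. The function $U_t$ has no real zeros and infinitely many nonreal zeros.*

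c) *For real $\lambda$, the ratio $Q_t(\lambda)/U_t(\lambda)$ is strictly monotone in $t>0$. For complex $\lambda$ with $\Pi(\lambda)\ne0$, there is $t>0$ with $P_t(\lambda)\ne0$.*

**Proof.** a) The case $P=0$ is clear. Otherwise differentiate $\deg Q+1$ times in $s$, with the convention $\deg0=-1$. The result is $e^{-st}$ times a polynomial of degree $\deg P$. By Rolle's theorem there are at most $\deg P+\deg Q+1$ real zeros.

b) Divisibility imposes $2k$ linear conditions on $2k+1$ coefficients. By a), a solution with $\deg Q<k$ is zero. So the system with $Q$ monic of degree $k$ is nonsingular, and its solution is analytic in $t$. A real zero of $U_t$ would contradict a). If $U_t$ had finitely many zeros, Hadamard's factorization would make $e^{-st}P_t-Q_t$ a polynomial times a single exponential. This is impossible, since $P_t$ and $Q_t$ are nonzero.

c) With dots denoting derivatives in $t$,

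$$\Pi\,(\dot Q_tU_t-Q_t\dot U_t)=e^{-st}\big(\dot Q_tP_t-Q_t\dot P_t+sQ_tP_t\big).$$

The polynomial in parentheses on the right is therefore divisible by $\Pi$. Its degree is $2k$, and its leading coefficient is the leading coefficient $\kappa(t)\ne0$ of $P_t$. Hence

$$\dot Q_tP_t-Q_t\dot P_t+sQ_tP_t=\kappa\Pi,\qquad \frac{\partial}{\partial t}\frac{Q_t(\lambda)}{U_t(\lambda)}=\frac{\kappa(t)e^{-\lambda t}}{U_t^2(\lambda)}\quad(\lambda\in R).\tag{A3}$$

The second identity gives monotonicity. The first shows that $P_t(\lambda)=0$ for all $t$ forces $\Pi(\lambda)=0$. ∎

The next lemma eliminates $w$. Put $J_\tau(s)=\sum_{i=0}^\nu w^{(i)}(\tau)s^{-i-1}$. For $z=(c,\eta)$, let $H_\tau$ be the Laplace transform of $\eta(\tau+\cdot)$, and define the polynomial

$$b_z^\tau=\psi\cdot\big([cJ_\tau]_+-H_\tau\big),$$

where $[\cdot]_+$ denotes the polynomial part. Objects associated with a vector $z_j$ carry the index $j$.

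**Lemma 3.** *If $t>0$ and $g_1(t)=g_2(t)=0$, then*

$$\psi\,(c_2G_1^t-c_1G_2^t)=e^{-st}P-Q,\qquad P=c_2b_1^t-c_1b_2^t,\quad Q=c_2b_1^0-c_1b_2^0,\tag{A4}$$

*and this function is admissible. If also $\deg c_1<\nu$ and $\dot g_1(t)=0$, then $\deg P\le k-2$.*

**Proof.** Integration by parts gives

$$\psi G_z^t=\psi c\int_0^te^{-s\tau}w(\tau)\,d\tau-b_z^0+e^{-st}b_z^t,$$

which implies (A4). As $s\to\infty$,

$$\Theta_z^\tau:=cJ_\tau-b_z^\tau/\psi=g_z(\tau)s^{-1}+O(s^{-2}).$$

If $\deg c<\nu$, the coefficient of $s^{-2}$ is $\dot g_z(\tau)$. Now

$$c_2b_1^\tau-c_1b_2^\tau=\psi\,(c_1\Theta_2^\tau-c_2\Theta_1^\tau).$$

The right-hand side is always $O(s^{\mu+\nu-1})=O(s^k)$. At $\tau=t$ it is $O(s^{k-1})$, and under the additional assumptions it is $O(s^{k-2})$. ∎

Call an endpoint $t_j>0$ of an interval $I=(t_1;t_2)\subset(0;\infty)$ *regular for $I$* if $K(t_j)\subset K(t)$ for all $t\in I$.

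**Lemma 4.** *Let $N\ge N_*$, and let a vector $z\ne0$ belong to $K(t)$ for all $t\in I$. If $t_1=0$, then $t_2$ is regular. If $t_1>0$, then at least one endpoint is regular.*

**Proof.** Write $z=(c,\eta)$ and $g=g_z$. Then $g=0$ on $I$, $c\ne0$, and $G=G_z^t$ does not depend on $t\in[t_1;t_2]$. Also $z\in K(t_1)\cap K(t_2)$.

Suppose that $t_j>0$ is not regular. By (A2), there is $z_j\in K(t_j)$ with $g_j\not\equiv0$ on $I$. Put

$$E_j=\psi\,(c_jG-cG_j^{t_j}).$$

*Step 1: $E_j\not\equiv0$.* Let $g^-$ and $g_j^-$ be the restrictions of $g$ and $g_j$ to $[0;t_j]$, extended by zero. If $E_j\equiv0$, then

$$c_j(p)g^-=c(p)g_j^-\tag{A5}$$

as distributions on the real line.

Let $j=2$. The left-hand side of (A5) vanishes on $(t_1;\infty)$, so $g_2^-$ is analytic there. It is zero beyond $t_2$, hence zero on $I$. This is a contradiction.

Let $j=1$. On $(0;\infty)$ the distribution $c_1(p)g-c(p)g_1$ does not involve $w$ and is annihilated by $\psi(p)$. By (A5) it vanishes on $(0;t_1)$, hence on $(0;\infty)$. Subtracting (A5) gives

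$$c_1(p)(g-g^-)=c(p)(g_1-g_1^-)\quad\text{on }(0;\infty).$$

The left-hand side vanishes on $(0;t_2)$. So $g_1-g_1^-$ is analytic on $(0;t_2)$ and zero on $(0;t_1)$. Then $g_1=0$ on $I$, again a contradiction.

*Step 2: counting zeros.* By Lemma 3, $E_j$ is admissible. By (A2), its quotient by $\Pi=\psi d$ is entire. Lemma 2a gives $N+\mu\le2k$, while $N\ge N_*$ gives $N+\mu\ge2k+1-\epsilon$. For even $\nu$ this is a contradiction, and the lemma is proved.

For odd $\nu$ we obtain $N+\mu=2k$, where $k\ge1$ because $N\ge1$. Hence $E_j=\kappa_j\Pi U_{t_j}$ with $\kappa_j\ne0$, and the polynomial $P$ of $E_j$ has degree $k-1$. If $\deg c<\nu$, then $g\in C^1$ and $\dot g(t_j)=0$, contrary to the last statement of Lemma 3. So $\deg c=\nu$, and $c$ has a real root $\lambda$.

*Step 3: the real root.* Evaluating $E_j/\Pi$ and the polynomial $Q$ of (A4) at $\lambda$ gives

$$\kappa_jU_{t_j}(\lambda)=c_j(\lambda)\,(G/d)(\lambda),\qquad\kappa_jQ_{t_j}(\lambda)=c_j(\lambda)\,b_z^0(\lambda).\tag{A6}$$

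If $t_1=0$, then $G\equiv0$, so $U_{t_2}(\lambda)=0$, contrary to Lemma 2b. If $t_1>0$ and neither endpoint is regular, then (A6) holds for both $j$ with the same $\lambda$. It gives

$$\frac{Q_{t_1}(\lambda)}{U_{t_1}(\lambda)}=\frac{b_z^0(\lambda)}{(G/d)(\lambda)}=\frac{Q_{t_2}(\lambda)}{U_{t_2}(\lambda)},$$

contrary to Lemma 2c. ∎

**Proof of Theorem 1.** *Clause 1.* If $g_z\equiv0$ on $[0;T]$ for some $z\ne0$, then $\varphi\equiv0$ there by (A2).

Conversely, let $\varphi\equiv0$ on $[0;T]$, and let $\rho<q$ be the maximal rank of $\bar\varphi_f$ on $(0;T)$. We show that some $z\ne0$ has $g_z\equiv0$ on $[0;T]$. The proof is by induction on $\rho$, for all $T$ simultaneously. The case $\rho=0$ is clear.

The subset of $(0;T)$ on which the rank equals $\rho$ is open. Let $I=(t_1;t_2)$ be one of its components. Since $\rho\le q-1\le N$, (A1) and Lemma 1 show that $K(t)=K_*\ne\{0\}$ is constant on $I$. At an endpoint inside $(0;T)$ the kernel has larger dimension, so that endpoint is not regular. By Lemma 4, $t_2=T$. In particular, $I$ is the only component.

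If $t_1=0$, any nonzero $z\in K_*$ will do. Otherwise the rank on $(0;t_1)$ is smaller than $\rho$. By induction, some nonzero vector lies in $K(t)$ for all $t\in(0;t_1)$. By Lemma 4, $t_1$ is regular for $(0;t_1)$. Therefore $K_*\subset K(t_1)\subset K(t)$ for $0<t<t_1$, and every $z\in K_*$ has $g_z\equiv0$ on $[0;T]$.

*Clause 2.* By the Arzelà–Ascoli theorem, the pairs $(S,w)$ satisfying the assumptions form a compact subset of $R^{q\times q}\times C^\nu[0;T]$. The functional $\int_0^T\varphi^2d\tau$ is continuous on it, and it is positive by clause 1.

*Clause 3.* If $\nu=1$, then $N<N_*=q-1$, so $\bar\varphi_f$ has fewer than $q$ rows. Take $w=\max\{t-t_0,0\}^2$.

Let $\nu\ge2$. Then $k\ge1$ and $N+\mu\le2k-\epsilon$. Fix any real monic polynomial $c_*$ of degree $\nu$, and $\lambda_0>0$ with $\psi(-\lambda_0)c_*(-\lambda_0)\ne0$. Apply Lemma 2b with

$$\Pi=\psi\,d\,d_1\,(s+\lambda_0)^\epsilon,\qquad d_1=(s+1)^{2k-\epsilon-N-\mu}.\tag{A7}$$

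Choose $(\nu-\epsilon)/2$ distinct conjugate pairs of zeros of $U_{t_0}$ that are not roots of $c_*$. Let $\chi_0$ be the monic polynomial with these roots, and put $\chi=(s+\lambda_0)^\epsilon\chi_0$. Then $\chi$ is real, has degree $\nu$, and is coprime to $\psi c_*$. The function

$$G_*=\frac{e^{-st_0}P_{t_0}-Q_{t_0}}{\psi\chi}=d\,d_1\frac{U_{t_0}}{\chi_0}\tag{A8}$$

is nonzero, and $G_*/d$ is entire.

Since $\deg\psi\chi=k+1$, there is a solution $h$ of $\psi(p)\chi(p)h=0$ with Laplace transform $-Q_{t_0}/(\psi\chi)$. Let $Y$ be the transform of $h(t_0+\cdot)$. Then

$$G_*-\int_0^{t_0}e^{-s\tau}h(\tau)\,d\tau=e^{-st_0}\Big(\frac{P_{t_0}}{\psi\chi}+Y\Big).$$

The left-hand side is entire, so the strictly proper rational function in parentheses is zero. As $\deg P_{t_0}=k-1$, we obtain

$$G_*=\int_0^{t_0}e^{-s\tau}h(\tau)\,d\tau,\qquad h(t_0)=\lim_{s\to\infty}sY(s)=0.\tag{A9}$$

Decompose $h=h_\chi+\eta_*$, where $\chi(p)h_\chi=0$ and $\psi(p)\eta_*=0$. The operator $c_*(p)$ is invertible on $\ker\chi(p)$. On $[0;t_0]$, let $w$ be the element of $\ker\chi(p)$ with $c_*(p)w=h_\chi$. For $t\ge t_0$, continue $w$ as the solution of $c_*(p)w+\eta_*=0$ with matching derivatives of orders $0,\dots,\nu-1$. Since $h(t_0)=0$, we have $w\in C^\nu$.

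For $t\le t_0$, the kernel $K(t)$ contains $(\chi,0)$. For $z_*=(c_*,\eta_*)$, the function $g_{z_*}$ equals $h$ on $[0;t_0]$ and zero afterwards. So (A2), (A8) and (A9) give $z_*\in K(t)$ for $t\ge t_0$. Hence $\varphi\equiv0$.

Finally, $h\not\equiv0$. So neither $g_{z_*}$ nor $w$ is analytic on $(0;T)$ when $T>t_0$, and $\bar\varphi\in\mathrm{FE}$ over $[0;T]$. ∎

**Proof of Theorem 2.** For $v\in C^{2q-2}(0;T)$, put $\mathcal H_j[v]=\det\big(v^{(a+b)}\big)_{0\le a,b<j}$. We first prove

$$\mathcal H_q[v]\equiv0\ \Longrightarrow\ c(p)v\equiv0\ \text{ for some }c\ne0,\ \deg c<q.\tag{A10}$$

For analytic $v$ this is the classical Wronskian criterion. In general, let $j\ge1$ be the least index with $\mathcal H_j\equiv0$. If $j=1$, then $v=0$. Otherwise let $I$ be a component of $\{\mathcal H_{j-1}\ne0\}$. Lemma 1, applied to $\mathrm{col}(v,\dots,v^{(j-1)})$ with $N=\rho=j-1$, gives $c(p)v=0$ on $I$ with $\deg c=j-1$. Now $\mathcal H_{j-1}$ is the Wronskian of $j-1$ solutions of this equation. By Liouville's formula it equals $Ce^{\lambda t}$ on $I$, with $C\ne0$. It cannot vanish at an endpoint of $I$ inside $(0;T)$, so $I=(0;T)$. This proves (A10).

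Let $d_0$ be the product of the factors $s+\beta_i$ over the filters that occur in $D$. Its degree $N_0$ is $q-1$ or $q$. Let $v$ solve $d_0(p)v=w$, and let $f_0$ solve $d_0(p)f_0=\bar\varphi$ with zero initial conditions. As in (A1), $D$ is a nonzero constant times $\det[f_0\ \dots\ f_0^{(q-1)}]$.

The functions $w,\dots,w^{(q-1)}$ are bounded and uniformly continuous, and $d_0$ is Hurwitz. So $v,\dots,v^{(q-1+N_0)}$ have the same two properties. The difference $f_0-S\,\mathrm{col}(v,\dots,v^{(q-1)})$ is mapped to $\delta$ by $d_0(p)$. It therefore tends to zero together with its derivatives up to order $N_0$. Consequently,

$$D(t)=C_0\mathcal H_q[v](t)+o(1),\qquad C_0\ne0.\tag{A11}$$

Suppose that the integral in (2.3) tends to zero along $t_i\to\infty$. A subsequence of $v(t_i+\cdot)$ converges in $C^{q-1+N_0}[0;T]$ to a function $v_\infty$. By (A11), $\mathcal H_q[v_\infty]\equiv0$. By (A10), the function $w_\infty=d_0(p)v_\infty$ satisfies $c(p)w_\infty=0$ with $c\ne0$ and $\deg c<q$.

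On the other hand, $S\,\mathrm{col}(w_\infty,\dots,w_\infty^{(q-1)})$ is the uniform limit of $\bar\varphi(t_i+\cdot)$ along this subsequence, so it satisfies (1.4). This contradiction proves (2.3).

Enlarging the window to cover the initial segment gives $D\in\mathrm{PE}$. The Cauchy–Binet formula gives $\varphi\ge D^2$, so $\varphi\in\mathrm{PE}$. ∎

**Proof of Proposition 1.** A relation $z^T\bar\Phi+z_0e^{-lt}\equiv0$ on $[0;T]$ is equivalent to $z_0=0$ and $z^T\Phi=0$ almost everywhere. So $\Phi$ and $\bar\varphi$ are FE over the same intervals $[0;T]$. Put $c_*(s)=\det(sI-A-B\hat k_x(0))$. While $\hat\theta=\hat\theta(0)$, the control law is equivalent to

$$c_*(p)\zeta=\hat k_r(0)\,r.\tag{A12}$$

*Clause 1.* The equivalence follows from Theorem 1. If $\Omega(T)=0$, then (A12) holds on $[0;T]$ and $\Phi$ is not FE there. By (2.1.4), $c(p)\zeta=0$ for some $c\ne0$ with $\deg c\le n$. Hence $c(p)r=0$ on $(0;T)$.

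Since $\hat\theta$ is bounded, solutions exist for all $t$. If $\Omega(T)>0$, then for $t\ge T$

$$\frac d{dt}\big(e^{2\gamma_1t}\|\tilde\theta\|^2\big)\le-2\gamma_0\big(e^{\gamma_1t}\tilde\theta^T\omega\big)^2.$$

So $\tilde\theta=O(e^{-\gamma_1t})$ and $e^{\gamma_1t}\tilde\theta^T\omega\in L_2$. As $A_{ref}$ is Hurwitz, $e_{ref}$ decays exponentially.

*Clause 2.* Construct $w$ as in clause 3 of Theorem 1, using the present $c_*$. Put $\zeta=(p+l)w$, and define $x_0$ by (2.1.4) and $r$ by (A12). Then $r=(p+l)g_{z_*}/\hat k_r(0)$ is bounded and vanishes after $t_0$. The resulting trajectory has $\Phi\in\mathrm{FE}$ and $\Omega\equiv0$, so it solves the closed-loop equations with constant $\hat\theta$. Scaling $w$ and $\eta_*$ makes $x_0$ and $r$ arbitrarily small.

Let $c_*(\lambda_*)=0$ with $\mathrm{Re}\,\lambda_*>0$. The polynomial (A7) has only negative roots, so by Lemma 2c we may choose $t_0$ with $P_{t_0}(\lambda_*)\ne0$. Apply (A4) with $z_1=z_*$, $z_2=(\chi,0)$ and $t=t_0$, and compare with (A8). This gives

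$$P_{t_0}(\lambda_*)=\chi(\lambda_*)\,b_{z_*}^{t_0}(\lambda_*),$$

so $b_{z_*}^{t_0}(\lambda_*)\ne0$. The Laplace transform of $w(t_0+\cdot)$ is $b_{z_*}^{t_0}/(\psi c_*)$, and it has a pole at $\lambda_*$. Since $\lambda_*\ne-l$, the function $\zeta$ contains this growing mode, and $x$ is unbounded. ∎

**Proof of Proposition 2.** We use the disjoint-support device that underlies the classical examples of independent functions with zero Wronskian. By the Brunovský form [11], the trajectories of the plant are

$$\Phi=S_0\,\mathrm{col}_j\big(\zeta_j,\dots,\zeta_j^{(n_j)}\big),$$

with $S_0$ invertible and one free function $\zeta_j$ per input. Choose nonzero smooth $1$-periodic functions $v_j$ that have pairwise disjoint supports and vanish near $t=0$. Put $\zeta_j=(p+l)d(p)v_j$. Then $x_0=0$ and $\bar\Phi=d(p)f$, where

$$f=S_0\,\mathrm{col}_j\big(v_j,\dots,v_j^{(n_j)}\big)$$

has zero initial conditions.

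Near any instant, some $v_j$ vanishes identically. By (A1), the columns of $\bar\varphi_f$ generated by $\bar\Phi$ are then dependent, so $\varphi\equiv0$.

A linear relation among the components of $\bar\Phi$ over one period splits into equations $c_j(p)d(p)v_j=0$, because the supports are disjoint. These force $c_j=0$, since $v_j$ is not analytic. Thus the periodic signal $\bar\Phi$ is PE. The same argument applies to $\Phi$. ∎

**Proof of Proposition 3.** The trajectories of (2.2.1) are $u=R(p)\zeta$, $y=b_mZ(p)\zeta$. Let $w$ solve $\psi(p)w=\zeta$. Modulo $\ker\psi(p)$, the first $2n$ components of (2.2.2) equal $p^jR(p)w$ and $b_mp^jZ(p)w$, $0\le j<n$. Since $R$ and $Z$ are coprime, these $2n$ polynomials form a basis of the polynomials of degree at most $2n-1$. So (2.2.2) has the form (2.1) with $\nu=2n-1$ and $\mu=n$.

Conversely, every $w$ with locally Lipschitz $w^{(2n-1)}$ is produced by some input and initial state. Theorem 1 with $\epsilon=1$ now gives (2.2.3).

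The first $2n$ components have the form required by Theorem 2, with the entries of $\delta$ in $\ker\psi(p)$. If $u$ and $y$ are bounded, these components are bounded and Lipschitz. ∎

## References

1. Glushchenko, A.I., Lastochkin, K.A., and Petrov, V.A., Exponentially Stable Adaptive Control. Part I. Time-Invariant Plants, arXiv:2203.06964, 2022.
2. Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A., Performance Enhancement of Parameter Estimators via Dynamic Regressor Extension and Mixing, *IEEE Trans. Autom. Control*, 2017, vol. 62, pp. 3546–3550.
3. Lion, P.M., Rapid Identification of Linear and Nonlinear Systems, *AIAA J.*, 1967, vol. 5, pp. 1835–1842.
4. Aranovskiy, S., Ushirobira, R., Korotina, M., and Vedyakov, A., On Preserving-Excitation Properties of Kreisselmeier's Regressor Extension Scheme, *IEEE Trans. Autom. Control*, 2023, vol. 68, pp. 1296–1302.
5. Aranovskiy, S., Belov, A., Ortega, R., Barabanov, N., and Bobtsov, A., Parameter Identification of Linear Time-Invariant Systems Using Dynamic Regressor Extension and Mixing, *Int. J. Adapt. Control Signal Process.*, 2019, vol. 33, pp. 1016–1030.
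6. Yi, B. and Ortega, R., Conditions for Convergence of Dynamic Regressor Extension and Mixing Parameter Estimators Using LTI Filters, *IEEE Trans. Autom. Control*, 2023, vol. 68, pp. 1253–1258; arXiv:2007.15224.
7. Afri, C., Andrieu, V., Bako, L., and Dufour, P., State and Parameter Estimation: A Nonlinear Luenberger Observer Approach, arXiv:1511.07687, 2015.
8. Curtiss, D.R., The Vanishing of the Wronskian and the Problem of Linear Dependence, *Math. Ann.*, 1908, vol. 65, pp. 282–298.
9. Pólya, G. and Szegő, G., *Problems and Theorems in Analysis II*, Part V, Springer, 1976.
10. Baratchart, L., Saff, E.B., and Wielonsky, F., Rational Interpolation of the Exponential Function, *Canad. J. Math.*, 1995, vol. 47, pp. 1121–1147.
11. Brunovský, P., A Classification of Linear Controllable Systems, *Kybernetika*, 1970, vol. 6, pp. 173–188.
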